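# How Many Algebras Does Induction Need? Exact Bounds for Stochastic Laws

Claude

*Autonomous unpublished manuscript*

Pomatto and Sandroni showed that, with countably many deterministic laws, confidence in induction is equivalent to σ-additivity on one countable algebra. They asked for a stochastic counterpart. We determine how large it must be, for finitely additive beliefs that give positive weight to countably many stochastic laws, with induction understood as merging in total variation. Suppose some law is not concentrated on a countable set. Then deciding whether a belief is inductive requires checking σ-additivity on exactly $\operatorname{non}(\mathcal M)$ algebras, or knowing the probabilities of exactly $\operatorname{cof}(\mathcal N)$ events. Both cardinals are uncountable, and whether $\aleph_1$ algebras suffice is independent of the usual axioms of set theory. For computable laws and computable forecasts, a single algebra built from Martin-Löf randomness suffices. For uniformly computable laws, one of them diffuse, this algebra works for the forecasts computable from an oracle if and only if the oracle computes no diagonally noncomputable function.

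**1. Introduction.** How much σ-additivity is involved in the belief that data will reveal the laws of nature? For deterministic laws, the Structure Theorem of Pomatto and Sandroni (2018) gives an economical answer. Take the countable algebra generated by the finite histories and the individual laws. An agent is free of both Hume's doubt that there is a law and Goodman's doubt that it can be identified exactly when her beliefs are σ-additive on that algebra.

Many scientific laws are stochastic. In their final section, Pomatto and Sandroni ask for an algebra that plays the same role for such laws, and they describe the problem as very difficult. They point to the theorem of Blackwell and Dubins (1962) for the relevant notion of learning, and we follow that suggestion. An agent, Ann, has finitely additive beliefs that give positive weight to each of countably many stochastic processes. She is inductive if, whichever of them generates the data, her conditional beliefs approach the true ones.

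We allow a characterization much more freedom than the original problem does. It may examine many algebras, record on which of them Ann is σ-additive, and combine the answers by any rule. It may also consult the exact probabilities she assigns to many events. We ask how many algebras and events are needed.

The answer involves two classical uncountable cardinals. The first, $\operatorname{non}(\mathcal M)$, is the least size of a set of reals that is not meager. The second, $\operatorname{cof}(\mathcal N)$, is the least number of null sets such that every null set lies inside one of them. Suppose that some law is not concentrated on countably many paths. A single fair coin is enough. The Indistinguishability Theorem shows that fewer than $\operatorname{non}(\mathcal M)$ algebras and fewer than $\operatorname{cof}(\mathcal N)$ events cannot, even jointly, tell every inductive agent from every Humean skeptic.

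Both bounds are attained. The Stochastic Structure Theorem provides $\operatorname{non}(\mathcal M)$ algebras, with $\operatorname{cof}(\mathcal N)$ events in all, such that Ann is inductive if and only if she is σ-additive on one of them.

The picture changes when the laws and Ann's forecasts are computable. One algebra then suffices, and for deterministic laws it is the algebra of Pomatto and Sandroni. When the laws are uniformly computable and one is diffuse, we find exactly how much computational power Ann can have before this characterization fails.

The role of σ-additivity in Bayesian confidence is discussed by Kelly (1996), Belot (2013), and Elga (2016). Pomatto, Al-Najjar, and Sandroni (2014) characterize the finitely additive beliefs that merge with every absolutely continuous opinion, and our lemma 1 is a law-by-law relative of their result. Nielsen (2021) proposed a characterization of almost-uniform convergence to the truth that uses a restricted form of σ-additivity. Khan, Pedersen, and Stinchcombe (2026) refuted it, and Li (2026) gives a further separation between modes of convergence. These works study particular conditions. The lower bounds here apply to every choice of algebras and events.

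The methods come from set theory and computability. Bartoszyński and Shelah (1992) proved that $\operatorname{non}(\mathcal M)$ null sets are needed for every closed null set to lie in one of them. Greenberg and Miller (2009) obtained the computable analogue, in which diagonally noncomputable functions appear. We borrow the idea of shrinking a set repeatedly while avoiding a few bad choices at each step. Those results concern closed sets that escape given null sets. We need a finitely additive belief that preserves arbitrarily given violations of σ-additivity, and its construction is the main new step. The upper bound adapts an argument of Miller (1981), which Goto (2026, lemma 2.2) states for singular measures. The arguments involving $\operatorname{cof}(\mathcal N)$ are of a standard kind (cf. Cichoń, Kamburelis, and Pawlikowski 1985).

**2. Basic Concepts and Results**

*2.1. Stochastic Laws and Induction.* Let $\Omega=\{0,1\}^\infty$ be the set of *paths*, and let $\Sigma$ be its Borel σ-algebra. Members of $\Sigma$ are *events*, and all algebras are subalgebras of $\Sigma$. The *finite history* $\omega^t$ consists of the paths that agree with $\omega$ up to period $t$. Finite histories generate the algebra $\mathcal F$ of clopen sets. We write $\mathbb N=\{1,2,\dots\}$.

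Fix σ-additive probabilities $P_1,P_2,\dots$ on $\Sigma$, called *laws*. Repetitions are allowed, so there may be only finitely many distinct laws. Let

$$\lambda=\sum_i2^{-i}P_i,\qquad Z=\{\omega:\lambda(\{\omega\})>0\}.$$

The set $Z$ is countable. A σ-additive probability is *deterministic* if it is concentrated on one path, *discrete* if it is concentrated on countably many, and *diffuse* if it gives every path probability 0.

> **Definition 1.** A *view* is a finitely additive probability $P$ on $\Sigma$ such that, for every $i$, $P\ge\varepsilon_iP_i$ for some $\varepsilon_i>0$.

So Ann gives each law some weight. The rest of her belief is unrestricted and may express the possibility that no law holds.

> **Definition 2.** A view $P$ is *inductive* if, for every $i$ and $P_i$-almost every $\omega$,
> $$\sup_{E\in\Sigma}\big|P(E|\omega^t)-P_i(E|\omega^t)\big|\to0\quad\text{as }t\to\infty.$$

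For the deterministic law concentrated on $\omega$, this says that $P(\{\omega\}|\omega^t)\to1$. By remark 2 of Pomatto and Sandroni (2018), that is the conjunction of induction in the sense of Hume and in the sense of Goodman.

Call an event $A$ *lawful* if $P_i(A)=1$ for every $i$. An inductive view becomes confident of each lawful event, almost surely under each law. Failure to do so is the stochastic form of Humean skepticism: Ann keeps doubting a claim on which all her laws agree.

Let $\bar\Sigma$ be the countable algebra generated by $\mathcal F$ and the singletons $\{\omega\}$ with $\omega\in Z$. The following is the Structure Theorem of Pomatto and Sandroni (2018).

> **Proposition 1.** If all laws are deterministic, a view is inductive if and only if it is σ-additive on $\bar\Sigma$.

> **Remark 1.** The same equivalence holds whenever all laws are discrete.

Pomatto and Sandroni also assume that the laws are dense and that nonlaws have positive probability. The proof of remark 1 in the appendix needs neither assumption.

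*2.2. Two Cardinals.* A set is *meager* if it is a countable union of nowhere dense sets, and $\operatorname{non}(\mathcal M)$ is the least cardinality of a nonmeager subset of $\Omega$. The cardinal $\operatorname{cof}(\mathcal N)$ is the least size of a family of fair-coin null sets such that every null set is contained in a member. We use the following facts (Bartoszyński 1984, 1987; Bartoszyński and Judah 1995, chap. 2).

> **Proposition 2.**
> (a) $\operatorname{non}(\mathcal M)$ is the least size of a family $G\subseteq\mathbb N^{\mathbb N}$ such that every $f\in\mathbb N^{\mathbb N}$ agrees with some $g\in G$ at infinitely many arguments.
>
> (b) There is a family $\Psi$ of $\operatorname{cof}(\mathcal N)$ maps, each assigning to every $n$ a set of at most $2^n$ numbers, such that every $f\in\mathbb N^{\mathbb N}$ has a $\psi\in\Psi$ with $f(n)\in\psi(n)$ for all large $n$.
>
> (c) $\aleph_1\le\operatorname{non}(\mathcal M)\le\operatorname{cof}(\mathcal N)\le2^{\aleph_0}$.

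**3. Skeptics and Their Inductive Twins.** We now state the lower bound.

> **The Indistinguishability Theorem.** Suppose some law is not discrete, and let $\varepsilon>0$. Given a collection $\mathcal E$ of fewer than $\operatorname{cof}(\mathcal N)$ events and a family $(\mathcal A_j)$ of fewer than $\operatorname{non}(\mathcal M)$ algebras, there are views $P$ and $Q$ such that:
>
> (i) $P$ and $Q$ agree on all finite histories and on all events in $\mathcal E$;
>
> (ii) for every $j$, $P$ is σ-additive on $\mathcal A_j$ if and only if $Q$ is;
>
> (iii) $Q$ is inductive and $P$ is not. In fact, there is a lawful event $A$ such that, for every $i$,
> $$\limsup_{t\to\infty}P(A|\omega^t)\le\varepsilon\quad\text{for }P_i\text{-almost every }\omega\notin Z.$$

The algebras may be of any size and need not contain the finite histories. The two agents make the same forecast about every bounded future, after every history. Yet under any diffuse law, one learns the truth while the other ends up nearly certain of a claim that every law rejects.

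For the intuition, let the only law be the fair coin. A small collection of events cannot pin down the probabilities of all null sets. Hence some belief $S$ agrees with the coin on $\mathcal E$ and $\mathcal F$ but is certain of an event that the coin excludes. The data never discredit $S$, so any weight placed on it produces lasting skepticism.

Some of the algebras may expose $S$ as not σ-additive. We conceal these violations behind a harmless belief that commits them too. Condition $S$ on the outcome 0 in some period $k_1$, then on 0 in another period $k_2$, and so on. The limiting belief is harmless because coin tosses eventually refute it.

Each violation of σ-additivity by $S$ is spread over the paths according to a bounded density. Such a density can be appreciably correlated with only a few independent tosses. The violation therefore survives if each $k_n$ avoids a short list of bad periods. Fewer than $\operatorname{non}(\mathcal M)$ sequences of such lists can all be avoided eventually. This yields a belief that both agents can adopt in part, and that masks the difference between them.

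One might hope to escape by requiring Ann to be sure that one of her laws holds. Call a view a *prior over the laws* if $P(E)=\int P_i(E)\,d\pi(i)$ for a finitely additive probability $\pi$ on the subsets of $\mathbb N$ with every $\pi(\{i\})>0$. A σ-additive probability is *computable* if a Turing machine can approximate the probability of any given finite history to any given precision.

> **The Lawful Prior Theorem.** Let the laws be all the computable σ-additive probabilities. Given fewer than $\operatorname{non}(\mathcal M)$ algebras, there are two priors over the laws, one inductive and one not, that agree on all finite histories and are σ-additive on exactly the same of the given algebras.

The doubt here is Goodman's. It comes from the laws that toss a fair coin until period $t$ and then produce only 0s.

**4. The Axiomatization of Stochastic Induction.** The next result shows that neither cardinal in the Indistinguishability Theorem can be increased.

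> **The Stochastic Structure Theorem.** For any countable list of laws, there is a family of at most $\operatorname{non}(\mathcal M)$ algebras, each with at most $\operatorname{cof}(\mathcal N)$ events, such that a view is inductive if and only if it is σ-additive on at least one of them.

A view turns out to be inductive exactly when the data discredit its purely finitely additive part. Each algebra in the theorem corresponds to a statistical test that the laws pass. The theorem gathers enough tests that every belief which can be discredited fails one of them.

> **Definition 3.** A family of algebras *decides induction* if any two views that are σ-additive on exactly the same members are both inductive or both not. A collection of events *decides induction* if the same is true of any two views that agree on it.

> **Corollary 1.** Suppose some law is not discrete. The least size of a family of algebras that decides induction is $\operatorname{non}(\mathcal M)$. The least size of a collection of events that decides induction is $\operatorname{cof}(\mathcal N)$. Moreover, any algebra on which σ-additivity guarantees induction has at least $\operatorname{cof}(\mathcal N)$ events.

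Together with remark 1, this leaves no intermediate case. Either one countable algebra suffices, or exactly $\operatorname{non}(\mathcal M)$ algebras are needed.

Under the continuum hypothesis $\operatorname{non}(\mathcal M)=\aleph_1$. Under Martin's axiom with $2^{\aleph_0}>\aleph_1$, it equals $2^{\aleph_0}$ (Bartoszyński and Judah 1995). So ZFC, if consistent, does not settle whether $\aleph_1$ algebras can characterize induction about a fair coin.

**5. Induction and Computable Forecasts.** The lower bound ranges over all views, however complicated their forecasts. We now limit that complexity. Throughout this section every law is computable.

A *Martin-Löf test* for a computable probability $\rho$ is a uniformly effectively open sequence $(V_m)_{m\ge1}$ with $\rho(V_m)\le2^{-m}$. A path is *$\rho$-random* if it lies outside $\bigcap_mV_m$ for every test. Each law $P_i$ has a *universal* test $(U_{i,m})_m$, whose intersection is exactly the set of nonrandom paths (Martin-Löf 1966). Fix one, and let $K_{i,m}=\Omega\setminus U_{i,m}$.

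> **Definition 4.** The algebra $\Sigma^*$ consists of the events $E$ such that, for some $F\in\mathcal F$, the difference $E\Delta F$ is contained in a finite union of sets $K_{i,m}$.

If $P_i$ is concentrated on $\omega$, then $K_{i,m}=\{\omega\}$. Hence $\Sigma^*=\bar\Sigma$ when all laws are deterministic.

Let $X\subseteq\mathbb N$ be an oracle. A view has *$X$-computable forecasts* if a machine with access to $X$ can approximate the probabilities it gives to finite histories. Nothing is required of its other values. Let $\varphi_1,\varphi_2,\dots$ be the standard list of partial computable functions. A function $d:\mathbb N\to\mathbb N$ is *diagonally noncomputable* (DNC) if $d(n)\ne\varphi_n(n)$ whenever the latter is defined. No computable function is DNC.

> **The Computable Structure Theorem.** Suppose every law is computable.
>
> (i) If $X$ computes no DNC function, then a view with $X$-computable forecasts is inductive if and only if it is σ-additive on $\Sigma^*$.
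>
> (ii) Suppose that some law is diffuse, that some view has $X$-computable forecasts, and that $X$ computes a DNC function. Then some view with $X$-computable forecasts is inductive but not σ-additive on $\Sigma^*$.

If the laws are uniformly computable, then $\lambda$ is a view with computable forecasts. Hence:

> **Corollary 2.** Suppose the laws are uniformly computable and one is diffuse. Then σ-additivity on $\Sigma^*$ characterizes induction among views with $X$-computable forecasts if and only if $X$ computes no DNC function.

This applies, for example, to the Markov chains with rational parameters. The oracles that compute a DNC function form a meager set of probability 1 (see Downey and Hirschfeldt 2010). So the characterization holds for the topologically typical oracle and fails for the probabilistically typical one. The conflict between these two notions of typicality drives Belot's (2013) charge of orgulity, and it recurs here in the axiomatization itself.

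**6. Extensions.** The Indistinguishability Theorem is not sensitive to the choice of total variation in definition 2. Its two views are separated by any notion of induction that follows from that definition and excludes Humean skepticism. The upper bounds are proved only for definition 2.

For priors over all computable laws, our results show that the number of algebras needed is exactly $\operatorname{non}(\mathcal M)$. They do not give the number of events needed for that class. They also do not cover uncountable families of laws, where definition 1 would have to be replaced.

## Appendix

**Preliminaries.** A *measure* is a bounded, nonnegative, finitely additive function on $\Sigma$. We write $\operatorname{Lim}$ for the limit along a fixed free ultrafilter on $\mathbb N$. Taken event by event, the $\operatorname{Lim}$ of a bounded sequence of measures is a measure. We write $\mu(h|D)=\int_Dh\,d\mu/\mu(D)$, and $\perp$ denotes mutual singularity of σ-additive measures. The following facts are standard.

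1. A measure $S$ fails to be σ-additive on an algebra if and only if the algebra contains events $E_l\downarrow\varnothing$ with $\lim_lS(E_l)>0$. So a finite sum of measures is σ-additive on an algebra if and only if each summand is.

2. By compactness and Carathéodory's theorem, each measure $S$ agrees on $\mathcal F$ with a unique σ-additive measure $\hat S$. The map $S\mapsto\hat S$ is additive and monotone. If $\mathcal A\supseteq\mathcal F$, then $S$ is σ-additive on $\mathcal A$ if and only if $S=\hat S$ on $\mathcal A$. A closed set $K$ is a decreasing intersection of clopen sets, so $S(K)\le\hat S(K)$.

3. A measure is *pure* if it dominates no nonzero σ-additive measure. Every measure is uniquely a sum $P=P^c+P^p$ of a σ-additive and a pure measure. This decomposition is additive, and $P^c$ is the largest σ-additive measure below $P$. If $S$ is pure, $\rho$ is σ-additive, and $\delta>0$, then some event $E$ has $\rho(E)<\delta$ and $S(E^c)<\delta$ (Yosida and Hewitt 1952).

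4. If $S(N^c)=0=\hat S(N)$ for some event $N$, then $S$ is pure. Indeed, a σ-additive measure below $S$ is also below $\hat S$, so it vanishes on both $N^c$ and $N$.

5. Let $\nu$ and $\rho$ be σ-additive. Every event can be approximated in $(\nu+\rho)$-measure by members of $\mathcal F$. The ratio $\nu(\omega^t)/\rho(\omega^t)$ converges $\rho$-almost everywhere to the density of the part of $\nu$ that is absolutely continuous with respect to $\rho$.

6. If $\nu\ll\rho$ are σ-additive probabilities, then $\sup_E|\nu(E|\omega^t)-\rho(E|\omega^t)|\to0$, $\nu$-almost surely (Blackwell and Dubins 1962).

**Lemma 1.** A view $P$ with pure part $S$ is inductive if and only if $\hat S\perp\lambda$. In particular, a view is inductive if it is the sum of a σ-additive measure and a measure $R$ with $\hat R\perp\lambda$.

*Proof.* Fix $i$ and a path whose histories all have positive $P_i$-probability. Let $d_t$ be the supremum in definition 2, and let $r_t=S(\omega^t)/P(\omega^t)$.

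By fact 3, there are events $E$ with $P_i(E)$ and $S(E^c)$ arbitrarily small. These give $d_t\ge r_t$. Also $P^c\ge\varepsilon_iP_i$, and $|P(E|\omega^t)-P^c(E|\omega^t)|\le r_t$ for all $E$. Hence

$$r_t\le d_t\le r_t+\sup_E\big|P^c(E|\omega^t)-P_i(E|\omega^t)\big|.$$

The last term tends to 0, $P_i$-almost surely, by fact 6. So $P$ is inductive if and only if $r_t\to0$, $\lambda$-almost surely.

Since $\lambda\ll\hat P$, fact 5 shows that $r_t$ converges $\lambda$-almost surely to $g=d\hat S/d\hat P$. If $g=0$ $\lambda$-almost surely, then $\hat S$ is concentrated on the $\lambda$-null set $\{g>0\}$. Conversely, suppose $\hat S(B)=0$ and $\lambda(B)=1$. Then $g=0$ at $\hat P$-almost every point of $B$, hence $\lambda$-almost surely.

The last claim follows because in that case $S\le R$. QED

**Proof of the Indistinguishability Theorem.** We first construct the skeptical belief.

**Lemma 2.** Suppose $\lambda(Z^c)>0$, and let $\mu=\lambda(\cdot|Z^c)$. If $|\mathcal E|<\operatorname{cof}(\mathcal N)$, there are a finitely additive probability $S$ and an event $N$ such that $S=\mu$ on $\mathcal F\cup\mathcal E$, $\lambda(N)=0$, and $S(N)=1$.

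*Proof.* The algebra $\mathcal A$ generated by $\mathcal E$, $\mathcal F$, and $Z$ has fewer than $\operatorname{cof}(\mathcal N)$ members. We claim that some $\mu$-null event $N_0$ is contained in no $E\in\mathcal A$ with $\mu(E)<1$.

Suppose not. Since $\mu$ is diffuse, a Borel isomorphism carries it to the fair coin (Kechris 1995, theorem 17.41). The claim depends only on the size of $\mathcal A$, so in proving it we may take $\mu$ to be the fair coin.

For $E\in\mathcal A$ with $\mu(E)<1$, let $E^*$ be the set of paths all of whose finite modifications lie in $E$. This is a tail event contained in $E$, so it is null by the zero-one law. Given a null event $B$, the finite modifications of its paths form a null event. That event lies in some such $E$, and therefore $B\subseteq E^*$. So fewer than $\operatorname{cof}(\mathcal N)$ null sets $E^*$ suffice to contain each null set. This contradiction proves the claim.

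By Łoś and Marczewski (1949), the restriction of $\mu$ to $\mathcal A$ extends to a finitely additive probability $S$ on $\Sigma$ with

$$S(N_0)=\inf\{\mu(E):N_0\subseteq E\in\mathcal A\}=1.$$

Since $S(Z)=\mu(Z)=0$, the event $N=N_0\setminus Z$ has the required properties. QED

The next lemma supplies a substitute for independent tosses under any diffuse probability.

**Lemma 3.** Let $\mu\ll\rho$ be σ-additive probabilities, with $\mu$ diffuse. Every $D\in\mathcal F$ with $\mu(D)>0$ has subsets $D[1],D[2],\dots$ in $\mathcal F$ with $\mu(D[k])>0$ and $\rho(D[k])<\frac23\rho(D)$ that satisfy the following. For every Borel $h:\Omega\to[0,1]$ and every $\delta>0$, at most $9/\delta^2$ indices $k$ have

$$\big|\mu(h|D[k])-\mu(h|D)\big|>\delta.\tag{A1}$$

If $\mu=\rho$ is computable, then $D[k]$ can be computed from $D$ and $k$.

*Proof.* Variances and covariances are taken under $\mu(\cdot|D)$. Choose clopen sets $D[k]\subseteq D$ recursively so that

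$$\mu(D[k]\,|D)>\tfrac13,\qquad\rho(D[k]\,|D)<\tfrac23,\qquad\big|\operatorname{Cov}(1_{D[l]},1_{D[k]})\big|<2^{-l-k}\quad(l<k).$$

To see that this is possible, consider the finite partition of $D$ generated by the earlier sets. As $\mu$ is diffuse, some event $B\subseteq D$ contains exactly half the $\mu$-mass of each cell. So does $D\setminus B$, and we may therefore assume $\rho(B|D)\le1/2$. Then $B$ satisfies the displayed inequalities, with all covariances zero. By fact 5, so does a close enough clopen approximation inside $D$. In the computable case the strict inequalities are semidecidable, so a search finds $D[k]$.

Let $I$ be a finite nonempty set of indices satisfying (A1). The identity

$$\mu(h|D[k])-\mu(h|D)=\frac{\operatorname{Cov}(h,1_{D[k]})}{\mu(D[k]\,|D)}$$

gives $|\operatorname{Cov}(h,1_{D[k]})|>\delta/3$ for $k\in I$. Let $Y=\sum_{k\in I}\pm1_{D[k]}$, with the signs of these covariances. Then $\operatorname{Var}Y\le|I|/4+1\le4|I|$ and $\operatorname{Var}h\le1/4$. By the Cauchy-Schwarz inequality,

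$$(|I|\delta/3)^2\le\operatorname{Cov}(h,Y)^2\le|I|.$$

So $|I|\le9/\delta^2$. QED

The following diagonal argument is known (Bartoszyński 1987; Kjos-Hanssen, Merkle, and Stephan 2011). We include it in the form we need.

**Lemma 4.** (a) Let $T$ be countably infinite, let $b:T\to\mathbb N$, and let $|J|<\operatorname{non}(\mathcal M)$. For $j\in J$ and $\tau\in T$, let $W_j(\tau)\subseteq\mathbb N$ have at most $b(\tau)$ elements. Then there is an $f:T\to\mathbb N$ such that, for each $j$, $f(\tau)\notin W_j(\tau)$ for all but finitely many $\tau$.

(b) Suppose $X$ computes a DNC function. Given $b$ and an index for a computably enumerable set $W$ with at most $b$ elements, $X$ can compute a number outside $W$.

*Proof.* For each $b$, identify $\mathbb N$ effectively with $\mathbb N^b$, so that each number has $b$ coordinates.

(a) For $l\le b(\tau)$, let $g_j(\tau,l)$ be the $l$th of the $b(\tau)$ coordinates of the $l$th element of $W_j(\tau)$, or 1 if there is no such element. By proposition 2(a), some function $u$ on the pairs $(\tau,l)$ agrees with each $g_j$ only finitely often. Let $f(\tau)$ have coordinates $u(\tau,1),\dots,u(\tau,b(\tau))$. Whenever $f(\tau)\in W_j(\tau)$, we have $u(\tau,l)=g_j(\tau,l)$ for some $l$. This happens for only finitely many $\tau$.

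(b) Let $d$ be the DNC function. For $l\le b$, compute an index $e_l$ of a program that ignores its input, waits for the $l$th element enumerated into $W$, and returns its $l$th coordinate. The number with coordinates $d(e_1),\dots,d(e_b)$ is not in $W$. QED

We can now construct the belief that masks the violations.

**Lemma 5.** Let $S$ be a finitely additive probability such that $\mu=\hat S$ is diffuse and $\mu\ll\lambda$. Given fewer than $\operatorname{non}(\mathcal M)$ algebras $\mathcal A_j$, there is a finitely additive probability $R$ with $\hat R\perp\lambda$ that fails to be σ-additive on every $\mathcal A_j$ on which $S$ fails. It has the form

$$R=\sum_m2^{-m}R_m,\qquad R_m=\operatorname*{Lim}_nS(\cdot|D_{m,n}),\qquad D_{m,n}\in\mathcal F.\tag{A2}$$

*Proof.* Discard the algebras on which $S$ is σ-additive. For each remaining $j$, choose events $E_{j,l}\downarrow\varnothing$ in $\mathcal A_j$ with $a_j=\lim_lS(E_{j,l})>0$.

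The measure $T_j=\lim_lS(E_{j,l}\cap\cdot)$ lies below $S$. So $\hat T_j\le\mu$, and $\hat T_j$ has a density $h_j:\Omega\to[0,1]$ with respect to $\mu$. Then $\int h_j\,d\mu=a_j$. For every $l$ and every $D\in\mathcal F$ with $\mu(D)>0$,

$$S(E_{j,l}|D)\ge T_j(D)/\mu(D)=\mu(h_j|D).\tag{A3}$$

Apply lemma 3 with $\rho=\lambda$. Let $W_j(D,n)$ be the set of $k$ that satisfy (A1) with $h=h_j$ and $\delta=2^{-n}$. It has at most $9\cdot4^n$ elements. There are countably many pairs $(D,n)$. So lemma 4(a) gives a function $f$ and numbers $m_j$ such that $f(D,n)\notin W_j(D,n)$ for all $D$ and all $n\ge m_j$.

For each $m$, define a decreasing sequence by

$$D_{m,m}=\Omega,\qquad D_{m,n+1}=D_{m,n}\big[f(D_{m,n},n)\big]\quad(n\ge m),$$

and define $R_m$ and $R$ by (A2). We have $R_m(D_{m,n})=1$ and $\lambda(D_{m,n})\le(2/3)^{n-m}$. Thus $\hat R_m$ is concentrated on the $\lambda$-null set $\bigcap_nD_{m,n}$. It follows that $\hat R=\sum_m2^{-m}\hat R_m\perp\lambda$.

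Now fix $j$, and take $m\ge m_j$ with $2^{1-m}\le a_j/2$. The step from $D_{m,n}$ to $D_{m,n+1}$ changes the conditional mean of $h_j$ by at most $2^{-n}$. Hence

$$\mu(h_j|D_{m,n})\ge a_j-2^{1-m}\ge a_j/2\quad\text{for all }n\ge m.$$

By (A3), $R_m(E_{j,l})\ge a_j/2$ for every $l$. So $R(E_{j,l})\ge2^{-m-1}a_j$ for every $l$, and $R$ is not σ-additive on $\mathcal A_j$. QED

To prove the theorem, assume $\varepsilon<1$. Since some law is not discrete, $a=\lambda(Z^c)>0$. Take $\mu$, $S$, and $N$ from lemma 2, and then $R$ from lemma 5. Define the views

$$P=\tfrac12\big(\varepsilon\lambda+(1-\varepsilon)S+R\big),\qquad Q=\tfrac12\big(\varepsilon\lambda+(1-\varepsilon)\mu+R\big).$$

Claim (i) holds because $S=\mu$ on $\mathcal F\cup\mathcal E$.

By fact 1, $Q$ is σ-additive on $\mathcal A_j$ exactly when $R$ is, and $P$ is σ-additive there exactly when both $R$ and $S$ are. These conditions coincide by lemma 5. This proves (ii).

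The view $Q$ is inductive by lemma 1. The event $A=N^c$ is lawful and $S(A)=0$, so

$$P(A|\omega^t)\le\frac{\varepsilon\lambda(\omega^t)+\hat R(\omega^t)}{\varepsilon\lambda(\omega^t)+(1-\varepsilon)\mu(\omega^t)+\hat R(\omega^t)}.$$

By fact 5, $\lambda(\omega^t)/\mu(\omega^t)\to a$ and $\hat R(\omega^t)/\mu(\omega^t)\to0$, $\mu$-almost surely. The right side therefore tends to $\varepsilon a/(\varepsilon a+1-\varepsilon)\le\varepsilon$. A $\mu$-null subset of $Z^c$ is null under every law, and $Z^c$ has positive probability under some law. This proves (iii). QED

**Proof of the Lawful Prior Theorem.** Let $\mathcal C$ be the set of all mixtures $\int P_i\,d\pi(i)$, where $\pi$ is any finitely additive probability on the subsets of $\mathbb N$. The set of such $\pi$ is weak\* compact, and $\pi\mapsto\int P_i(E)\,d\pi(i)$ is continuous and affine for each $E$. So $\mathcal C$ is convex and closed in the topology of eventwise convergence. In particular, it is closed under $\operatorname{Lim}$ and under countable convex combinations.

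Let $\mu$ be the fair coin. It is a law, so $\mu\ll\lambda$. Let $\mu_t$ toss a fair coin for $t$ periods and then produce 0s, and put $S=\operatorname{Lim}_t\mu_t$ (compare example 1 of Pomatto et al. 2014). Then $\hat S=\mu$. As $S$ is concentrated on the countably many paths that are eventually 0, it is pure by fact 4.

For nonempty $D\in\mathcal F$ and large $t$, the probability $\mu_t(\cdot|D)$ is computable and hence is a law. So $S(\cdot|D)=\operatorname{Lim}_t\mu_t(\cdot|D)$ belongs to $\mathcal C$. By (A2), so does the probability $R$ of lemma 5. Therefore

$$P=\tfrac13(\lambda+S+R),\qquad Q=\tfrac13(\lambda+\mu+R)$$

are priors over the laws, with weight at least $2^{-i}/3$ on law $i$. They agree on $\mathcal F$. As in the preceding proof, they are σ-additive on the same given algebras, and $Q$ is inductive. Finally, $P^p\ge S/3$ and $\hat S=\mu\ll\lambda$, so $P$ is not inductive by lemma 1. QED

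**Proof of the Stochastic Structure Theorem.** Call $\mathcal U\subseteq\Sigma$ *adequate* if $\varnothing\in\mathcal U$ and $\lambda(E)=\inf\{\lambda(U):E\subseteq U\in\mathcal U\}$ for every event $E$. In particular, $\Sigma$ is adequate.

**Lemma 6.** Let $\mathcal U$ be adequate, and let $K_1,K_2,\dots$ be closed sets with $\lambda(\bigcup_mK_m)=1$. Let $\mathcal A$ be the algebra generated by $\mathcal F$ and the sets $K_m\setminus U$ for $U\in\mathcal U$. Let $P$ be a view with pure part $S$.

(a) If $\hat S(K_m)=0$ for all $m$, then $P$ is σ-additive on $\mathcal A$.

(b) If $P$ is σ-additive on $\mathcal A$, then $P$ is inductive.

*Proof.* By facts 1 and 2, $P$ is σ-additive on $\mathcal A$ if and only if $S=\hat S$ on $\mathcal A$.

(a) By fact 2, both $S$ and $\hat S$ vanish on every $K_m$. Each $E\in\mathcal A$ differs from some $F\in\mathcal F$ only inside a finite union of sets $K_m$, because the events with this property form an algebra containing the generators. So $S(E)=S(F)=\hat S(F)=\hat S(E)$.

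(b) Let $\delta>0$. By fact 3 and adequacy, some $U\in\mathcal U$ has $\lambda(U)<\delta$ and $S(U^c)<\delta$. Then $\hat S(K_m\setminus U)=S(K_m\setminus U)<\delta$. As $\delta$ is arbitrary, the restriction of $\hat S$ to each $K_m$ is singular to $\lambda$. The complement of $\bigcup_mK_m$ is $\lambda$-null. So $\hat S\perp\lambda$, and lemma 1 applies. QED

For each $n$, let $B_{n,1},B_{n,2},\dots$ list the members of $\mathcal F$ with $\lambda$-measure at most $4^{-n}$, allowing repetitions. Take $G$ of size $\operatorname{non}(\mathcal M)$ and $\Psi$ as in proposition 2.

Let $\mathcal U$ consist of $\varnothing$ and the sets

$$U(F,m,\psi)=F\cup\bigcup_{n\ge m}\ \bigcup_{k\in\psi(n)}B_{n,k}\qquad(F\in\mathcal F,\ m\in\mathbb N,\ \psi\in\Psi).$$

Then $|\mathcal U|\le\operatorname{cof}(\mathcal N)$ and $\lambda(U(F,m,\psi))\le\lambda(F)+2^{1-m}$.

We check that $\mathcal U$ is adequate. By outer regularity, it is enough to consider an open set $O$. Write $O$ as an increasing union of clopen sets $F_n$ with $\lambda(O\setminus F_n)\le4^{-n}$. Then $F_{n+1}\setminus F_n=B_{n,f(n)}$ for some function $f$. Choose $\psi\in\Psi$ with $f(n)\in\psi(n)$ for all large $n$. For all large $m$, the set $U(F_m,m,\psi)$ contains $O$ and has measure at most $\lambda(O)+2^{1-m}$.

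For $g\in G$, define the closed sets

$$K^g_m=\Omega\setminus\bigcup_{n\ge m}B_{n,g(n)}.$$

Their $\lambda$-measures tend to 1. Let $\mathcal A_g$ be the algebra that lemma 6 associates with these sets and $\mathcal U$. It has at most $\operatorname{cof}(\mathcal N)$ members. By lemma 6(b), a view that is σ-additive on some $\mathcal A_g$ is inductive.

Conversely, let $P$ be inductive, with pure part $S$. Then $\hat S\perp\lambda$ by lemma 1. By fact 5, there is a function $f$ with $\hat S(\Omega\setminus B_{n,f(n)})<4^{-n}$ for every $n$. Choose $g\in G$ that agrees with $f$ infinitely often. For every $m$, we then have $\hat S(K^g_m)<4^{-n}$ for infinitely many $n$, so $\hat S(K^g_m)=0$. By lemma 6(a), $P$ is σ-additive on $\mathcal A_g$. QED

**Proof of the Computable Structure Theorem.** The algebra $\Sigma^*$ is that of lemma 6 for the closed sets $K_{i,m}$ and $\mathcal U=\Sigma$. So σ-additivity on $\Sigma^*$ always implies induction. The next lemma adapts to measures a known argument about closed null sets (see Greenberg and Miller 2009).

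**Lemma 7.** Let $\rho$ and $\nu$ be σ-additive probabilities, with $\rho$ computable and $\nu$ computable from $X$. If $X$ computes no DNC function, then the part $\nu_s$ of $\nu$ singular to $\rho$ gives measure 0 to the set of $\rho$-random paths.

*Proof.* Assume $s=\nu_s(\Omega)>0$, and fix a rational $q$ with $0<q<s$. By fact 5, for each $n$ there is a $C_n\in\mathcal F$ with $\rho(C_n)<2^{-n}$ and $\nu(C_n)>q$. By searching, $X$ computes a code $c(n)$ for such a set. We must have $c(n)=\varphi_n(n)$ for infinitely many $n$, since otherwise a finite modification of $c$ would be DNC.

Let $V_n$ be the clopen set coded by $\varphi_n(n)$ if that value is defined and the set has $\rho$-measure less than $2^{-n}$. Otherwise let $V_n=\varnothing$. The sets $\bigcup_{n>m}V_n$ form a Martin-Löf test, so $V=\limsup_nV_n$ contains no $\rho$-random path.

Since $\rho(V_n)\to0$, we have $(\nu-\nu_s)(V_n)\to0$. Also $V_n=C_n$ infinitely often. Hence $\nu_s(V)\ge\limsup_n\nu_s(V_n)\ge q$. The random paths thus have $\nu_s$-measure at most $s-q$. Let $q$ tend to $s$. QED

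*Part (i).* Let $P$ be inductive, with $X$-computable forecasts and pure part $S$. For each $i$, we have $\hat S\le\hat P$ and, by lemma 1, $\hat S\perp P_i$. So $\hat S$ lies below the part of $\hat P$ singular to $P_i$. Lemma 7 gives $\hat S(K_{i,m})=0$ for all $m$, and lemma 6(a) applies.

*Part (ii).* Relabel the laws so that $\mu=P_1$ is diffuse. Put $U=U_{1,2}$, so that $\mu(U)\le1/4$. Let $F_1,F_2,\dots$ list $\mathcal F$ effectively, and apply lemma 3 with $\rho=\mu$. Using $X$, we compute clopen sets $\Omega=D_1\supseteq D_2\supseteq\cdots$ of positive $\mu$-measure such that

$$\mu(U|D_n)\le\tfrac12-2^{-n-1}.\tag{A4}$$

This holds for $n=1$. Given $D_n$, let $W_n$ be the set of $k$ such that either

$$\mu(U|D_n[k])>\tfrac12-2^{-n-2}$$

or

$$\big|\mu(F_l|D_n[k])-\mu(F_l|D_n)\big|>2^{-n-2}\quad\text{for some }l\le n.$$

As $U$ is effectively open, $W_n$ is computably enumerable, uniformly in $D_n$ and $n$. By (A4), each of these $n+1$ conditions implies an instance of (A1) with $\delta=2^{-n-2}$. So $|W_n|\le9(n+1)4^{n+2}$. By lemma 4(b), $X$ finds some $k\notin W_n$. Set $D_{n+1}=D_n[k]$, which preserves (A4).

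For $n\ge l$, successive values of $\mu(F_l|D_n)$ differ by at most $2^{-n-2}$. So $\nu(F)=\lim_n\mu(F|D_n)$, for $F\in\mathcal F$, determines a σ-additive probability $\nu$ that is computable from $X$. It gives probability 1 to $\bigcap_nD_n$, which is $\mu$-null by lemma 3. By (A4), $\nu(F)\le1/2$ for every clopen $F\subseteq U$, and so $\nu(U)\le1/2$. Thus

$$L=K_{1,2}\cap\bigcap_nD_n$$

belongs to $\Sigma^*$, consists of $\mu$-random paths, and satisfies $\mu(L)=0$ and $\nu(L)\ge1/2$.

Every law vanishes on $L$. Its part absolutely continuous with respect to $\mu$ does so because $\mu(L)=0$. Its singular part does so by lemma 7, applied with a computable oracle. Hence $\lambda(L)=0$.

No finite history is contained in $L$, since a $\mu$-null history contains no $\mu$-random path. So we can choose a path $z_H\in H\setminus L$ in each finite history $H$. With $\delta_z$ denoting the point mass at $z$, put

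$$S=\operatorname*{Lim}_t\sum_{H\text{ of length }t}\nu(H\cap L)\,\delta_{z_H}.$$

Then $\hat S=\nu(\cdot\cap L)$ and $S(L)=0$. Let $P_0$ be a view with $X$-computable forecasts, and set

$$P=\tfrac12\big(\hat P_0+\nu(\cdot\cap L^c)+S\big).$$

By fact 2, $\hat P_0$ is a view, and therefore so is $P$. Its forecasts are $X$-computable because $\hat P=(\hat P_0+\nu)/2$. It is inductive by lemma 1, since $\hat S\perp\lambda$. But $\hat P(L)-P(L)=\nu(L)/2>0$, so by fact 2 it is not σ-additive on $\Sigma^*$. QED

**Proof of Other Results in the Text**

*Proof of Remark 1.* Here $\lambda(Z)=1$. Apply lemma 6 with $\mathcal U=\Sigma$ and with the singletons of paths in $Z$ as the closed sets. The resulting algebra is $\bar\Sigma$, and part (b) gives one direction. If $P$ is inductive, lemma 1 shows that its pure part $S$ has $\hat S(Z)=0$. Part (a) then gives the other direction. QED

*Proof of Corollary 1.* The first two lower bounds follow from the Indistinguishability Theorem. The algebras of the Stochastic Structure Theorem decide induction. So does their union, which has at most $\operatorname{cof}(\mathcal N)$ events by proposition 2(c).

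For the last claim, let $\mathcal A$ have fewer than $\operatorname{cof}(\mathcal N)$ events, and apply lemma 2 with $\mathcal E=\mathcal A$. The view $(\lambda+S)/2$ agrees on $\mathcal A$ with $(\lambda+\mu)/2$, so it is σ-additive there. But $S$ is pure by fact 4, and $\hat S=\mu\ll\lambda$. By lemma 1, the view is not inductive. QED
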